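\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{exple}{Example}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title{Lower bounds on the distance from truthful bidding\\ in Combination-auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Combination-auction the winner pays a convex combination of the $n$ ranked bids. Let the valuations be i.i.d., with a continuous distribution $F$ of finite mean and of support $[0,1]$ or $\mathbb{R}^+$. We prove that if the second bid has weight at most $r$, every symmetric strictly increasing equilibrium is at distance at least $c(F)(1-r)/n^2$ from truthful bidding, where $c(F)$ is explicit and is positive unless $F$ is a power law. For non-uniform $C^2$ distributions with positive density on $[0,1]$, we find the best constant as $n\to\infty$, and the asymptotic trade-off between this distance and the variance of the price.
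\end{abstract}

\noindent\textbf{\textit{key words:}} Combination-auctions, Vickrey auctions, truthfulness, revenue variance, lower bounds

\section{Introduction}

In the second price auction of Vickrey \cite{V}, each bidder does best by bidding her valuation. With i.i.d.\ valuations, the first price auction raises the same expected revenue \cite{My,RS} with a smaller variance, but its $n$ bidders typically shade their bids by an amount of order $1/n$. One would like a simple pricing rule with the advantages of both.

Several other rules have been studied. G\"uth and van Damme \cite{GD} considered averages of the two highest bids. The equilibria of $k$-price auctions were characterized by Monderer and Tennenholtz \cite{MT}, expanded for large $n$ by Fibich and Gavious \cite{FG}, and computed by Nawar and Sen \cite{NS} and by Mihelich and Shu \cite{MS,MS2}. Waehrer, Harstad and Rothkopf \cite{WHR} showed that the first price auction has the least variance among efficient ex post individually rational mechanisms; see Bojko et al.\ \cite{B} for extensions. In 2018, Mihelich and Shu \cite{MS} introduced Combination-auctions, where the $k$-th highest bid enters the price with weight $\alpha_k$, and gave the variance of the second price as one motivation. Their Theorem 4.2 states that a truthful combination other than $\alpha_2=1$ exists only for the uniform distribution. (The power laws $F(v)=v^{1/\gamma}$ must be added: see Example \ref{power}.) Their third open question asks for the combination with $\alpha_2\leq r$ whose equilibrium is closest, in a standard norm, to truthful bidding. We know of no earlier bound for this problem.

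We prove three main results, all about symmetric strictly increasing equilibria, as in \cite{MS}. First, Theorem \ref{lower} bounds the distance from truthful bidding from below by an explicit expression in the first two moments of the weights. It holds for every $n\geq3$ and all weights, and it needs no smoothness. In particular, the distance is at least $c(F)(1-\alpha_2)/n^2$, with $c(F)>0$ unless $F$ is a power law.

Secondly, for a non-uniform $C^2$ distribution with positive density on $[0,1]$, we answer the question of Mihelich and Shu asymptotically in every $L^p$ norm. The least distance is equivalent to $(1-r)\kappa/n^2$, where $\kappa$ is the value of a convex program (Theorem \ref{best}). If $F/F'$ is convex or concave, the three highest bids suffice to reach it. On the other hand, we construct smooth distributions for which all combinations of the $o(n)$ highest bids miss it by an arbitrarily large factor (Theorem \ref{constant}).

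Thirdly, under the same assumptions, we compute the cost of reducing the variance (Theorem \ref{frontier}). Suppose that the seller accepts only a fixed fraction $\theta\in(0,1)$ of the excess variance of the second price auction over the first price auction. Then the least distance is equivalent to $\kappa\Phi(\theta)/n^2$, where $\Phi$ is explicit and does not depend on $F$. This remains true when $\theta\to0$ and $n\theta\to\infty$, and then reads $8\kappa/(9\theta n^2)$. When $\theta=O(1/n)$, the order $1/n$ of the first price auction cannot be improved.

The rate $n^{-2}$ is analogous to the saturation of positive operators in approximation theory \cite{K}, and Lemma \ref{max} adapts the parabola method of Baj\v{s}anski and Bojani\'c \cite{BB}. The exceptional role of power laws is akin to the characterization theorems of Lau and Rao \cite{LR}, which we do not use.

Section 2 states the assumptions and derives the equilibrium equation. Section 3 proves the lower bound and an upper bound of the same order. Section 4 optimizes the weights.

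\section{Problem formulation and assumptions}

There are $n\geq3$ risk-neutral bidders, who submit nonnegative bids. The highest bidder wins and pays $\sum_{k=1}^n\alpha_kX_{(k)}$, where $X_{(1)}\geq\dots\geq X_{(n)}$ are the bids, $\alpha_k\geq0$ and $\sum_k\alpha_k=1$. The other bidders pay nothing. Throughout the paper:
\begin{enumerate}
\item The valuations are private, and are independent copies of a variable $V$ with distribution function $F$ and finite mean.
\item $F$ is continuous and its support is $I=[0,1]$ or $I=\mathbb{R}^+$.
\end{enumerate}
Where indicated, we add:
\begin{itemize}
\item[(A)] $I=[0,1]$, $F\in C^2[0,1]$, and $f=F'>0$ on $[0,1]$.
\end{itemize}
We call $F$ a \emph{power law} if $I=[0,1]$ and $F(v)=v^{1/\gamma}$ with $\gamma>0$. The only power law satisfying (A) is the uniform distribution.

An \emph{equilibrium} always means a symmetric Bayes--Nash equilibrium with a strictly increasing strategy $g$. Strategies that agree almost everywhere are identified. Put $q=F^{-1}$ and $b=g\circ q$. For $1\leq p\leq\infty$, the distance from truthful bidding is
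\[
\|g-\id\|_p:=\|g(V)-V\|_{L^p}=\|b-q\|_{L^p(0,1)}.
\]
To the weights we attach the numbers
\[
\mu=\sum_{k=1}^n(k-2)\alpha_k,\qquad \sigma=\sum_{k=1}^n(k-1)(k-2)\alpha_k,\qquad \delta=\frac{n|\mu|+\sigma}{n(n-1)}.
\]
We have $\delta\leq2$ and
\begin{equation}\label{moments}
n|\mu|+\sigma\geq\sigma-\mu=\sum_k(k-2)^2\alpha_k\geq1-\alpha_2 .
\end{equation}
In asymptotic statements $F$ and $p$ are fixed, the weights may depend on $n$, and $n\to\infty$, possibly along a subsequence.

\subsection{The equilibrium equation}

Let $U_1\geq\dots\geq U_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. For $k\geq3$, let $Z_k$ be the $(k-2)$-th largest of $n-2$ such variables. Define
\[
Dh(a)=ah'(a),\qquad J_kh(a)=\E\,h(aZ_k),\qquad
\A h=\frac{\alpha_1}{n-1}Dh+\sum_{k\geq3}\alpha_k(J_kh-h).
\]
No derivative is needed when $\alpha_1=0$. These operators commute with the dilations $h\mapsto h(x\,\cdot)$, $0<x\leq1$.

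The next lemma is the usual revenue equivalence argument \cite{My,RS}. We give the proof because the resulting equation differs from equation (14) of \cite{MS}.

\begin{lemma}\label{equation}
If $g$ is an equilibrium, then almost everywhere on $(0,1)$
\begin{equation}\label{eq}
b+\A b=q,
\end{equation}
and $b\in C^1(0,1)$ if $\alpha_1>0$. Conversely, if $I=[0,1]$, every strictly increasing solution $b\in C[0,1]\cap C^1(0,1)$ with $b(0)=0$ defines an equilibrium.
\end{lemma}

\begin{proof}
The bid $b(t)$ wins with probability $t^{n-1}$. Conditioning on the highest quantile $a$ of the opponents, we see that its expected payment is
\[
\pi(t)=\alpha_1t^{n-1}b(t)+\int_0^t(n-1)a^{n-2}\Big(\alpha_2b(a)+\sum_{k\geq3}\alpha_kJ_kb(a)\Big)da .
\]
In equilibrium, for $0<s<t<1$,
\[
q(s)(t^{n-1}-s^{n-1})\leq\pi(t)-\pi(s)\leq q(t)(t^{n-1}-s^{n-1}).
\]
Since $b$ is bounded near $0$, we have $\pi(0+)=0$, and hence
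\begin{equation}\label{ret}
\pi(t)=\int_0^t(n-1)a^{n-2}q(a)\,da.
\end{equation}
If $\alpha_1>0$, comparing the two expressions for $\pi$ shows that $b$ is continuous on $(0,1)$. Then the $J_kb$ are continuous, and the same comparison shows that $b$ is $C^1$. In all cases differentiation gives \eqref{eq}.

Conversely, \eqref{eq} implies \eqref{ret}. A bidder with valuation $q(s)$ who bids $b(t)$ then earns $\int_0^t(n-1)a^{n-2}(q(s)-q(a))da$, which is largest at $t=s$. A bid above $b(1)$ wins no more often than $b(1)$ and costs at least as much.
\end{proof}

For $h\in C^2[0,1]$, put
\[
R_uh(a)=\frac{h(ua)-h(a)+(1-u)Dh(a)}{(1-u)^2}\quad(0\leq u<1),\qquad R_1h(a)=\frac{a^2h''(a)}2 .
\]
By Taylor's formula $R_uh(a)=a^2\int_0^1(1-t)h''(a-t(1-u)a)\,dt$, so $u\mapsto R_uh$ is continuous from $[0,1]$ to $C[0,1]$.

\begin{lemma}\label{second}
For $h\in C^2[0,1]$,
\[
n(n-1)\A h=-n\mu\,Dh+\sum_{k\geq3}(k-1)(k-2)\alpha_k\,\E R_{U_k}h .
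\]
\end{lemma}

\begin{proof}
We have $J_kh-h=-\E(1-Z_k)Dh+\E[(1-Z_k)^2R_{Z_k}h]$ and $\E(1-Z_k)=\frac{k-2}{n-1}$. The densities of $Z_k$ and $U_k$ are
\[
\frac{(n-2)!}{(n-k)!(k-3)!}u^{n-k}(1-u)^{k-3}\quad\text{and}\quad\frac{n!}{(n-k)!(k-1)!}u^{n-k}(1-u)^{k-1}.
\]
Thus $\E[(1-Z_k)^2R_{Z_k}h]=\frac{(k-1)(k-2)}{n(n-1)}\E R_{U_k}h$. Summing over $k$ gives the formula.
\end{proof}

\section{Analysis of the distance from truthful bidding}

We first show that the distance is at least a multiple of $\delta$. We then show that it is $O(\delta)$ when (A) holds and $\mu\to0$, and we close with two examples.

\subsection{The lower bound}

Let $Q(a)=\E[V\mid F(V)\leq a]/\E V$, with $Q(0)=0$. This is a continuous increasing bijection of $[0,1]$. Define
\[
\Delta=\max_{x,y\in[0,1]}|Q(xy)-Q(x)Q(y)|,\qquad\eta=Q^{-1}(\Delta/2),\qquad c(F)=\frac{\Delta\,\eta^4}{24}\,\E V .
\]

\begin{thm}\label{lower}
For every $n\geq3$, all weights $\alpha$ and every equilibrium $g$,
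\[
\|g-\id\|_1\geq c(F)\,\frac{n|\mu|+\sigma}{n(n-1)}\geq c(F)\,\frac{1-\alpha_2}{n(n-1)} .
\]
Moreover, $c(F)>0$ unless $F$ is a power law.
\end{thm}

The same bound follows for all $p\geq1$. The proof rests on a maximum principle.

\begin{lemma}\label{max}
Let $\delta>0$ and $0<\eta<1$. Let $w$ be continuous on $[0,1]$, and differentiable on $(0,1)$ if $\alpha_1>0$. If $|\A w(a)|\leq La^2$ on $(\eta,1)$, then
\[
\max_{[0,1]}|w|\leq\max_{[0,\eta]\cup\{1\}}|w|+\frac{2L}{\delta}.
\]
\end{lemma}

\begin{proof}
Let $h(a)=a^2$ if $\mu\leq0$, and $h(a)=(1-a)(2-a)$ if $\mu>0$. In both cases $0\leq h\leq2$, $R_uh=a^2$ and $-\mu Dh\geq|\mu|a^2$. Lemma \ref{second} gives $\A h\geq\delta a^2$.

Let $L'>L$ and $\phi=\pm w+L'h/\delta$. Then $\A\phi>0$ on $(\eta,1)$. At a point of $(0,1)$ where $\phi$ attains its global maximum we have $\A\phi\leq0$, since the derivative term vanishes and $J_k\phi\leq\phi$. So the maximum of $\phi$ is attained in $[0,\eta]\cup\{1\}$. Now use $0\leq h\leq2$ and let $L'\to L$.
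\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
If $\Delta=0$, then $Q$ is multiplicative, so $Q(a)=a^\gamma$ for some $\gamma>0$. Then $q=\E V\cdot(aQ)'$ is a multiple of $a^\gamma$, and $F$ is a power law. This proves the last assertion. The second inequality is \eqref{moments}. For the first we may assume that $\Delta>0$, that $\delta>0$, and that $\epsilon:=\|b-q\|_1/\E V$ is finite.

Write $\bar h(a)=\int_0^1h(ta)dt$, so that $Q=\bar q/\E V$, and put $H=\bar b/\E V$. The function $H$ is nonnegative and nondecreasing, and it extends continuously to $[0,1]$. Fubini's theorem gives $\overline{J_kb}=J_k\bar b$. If $\alpha_1>0$, integration by parts gives $\overline{Db}=b-\bar b=D\bar b$. Averaging \eqref{eq}, we obtain
\begin{equation}\label{H}
\A H=Q-H\quad\text{on }(0,1),\qquad |Q(a)-H(a)|\leq\epsilon/a\quad\text{on }(0,1].
\end{equation}

Let $x,y$ attain the maximum $\Delta$. Both $Q(xy)$ and $Q(x)Q(y)$ lie between $0$ and $\min(Q(x),Q(y))$, so $x,y>\eta$. Consider
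\[
w(a)=H(xa)-Q(x)H(a).
\]
Since $\A$ commutes with dilations, \eqref{H} gives, for $\eta<a<1$,
\[
|\A w(a)|\leq\frac{\epsilon}{xa}+\frac\epsilon a\leq\frac{2\epsilon}{\eta^2}\leq\frac{2\epsilon}{\eta^4}a^2 .
\]
Likewise, on $[\eta,1]$ the function $w$ is within $2\epsilon/\eta^2$ of $Q(xa)-Q(x)Q(a)$. Hence
\[
|w(1)|\leq2\epsilon/\eta^2,\qquad|w(y)|\geq\Delta-2\epsilon/\eta^2 .
\]
On $[0,\eta]$, $w$ is a difference of two numbers in $[0,H(\eta)]$, so $|w|\leq\Delta/2+\epsilon/\eta$ there. Lemma \ref{max} yields
\[
\Delta-\frac{2\epsilon}{\eta^2}\leq\frac\Delta2+\frac{2\epsilon}{\eta^2}+\frac{4\epsilon}{\delta\eta^4}.
\]
Since $\delta\leq2$ and $\eta\leq1$, this implies $\Delta/2\leq12\epsilon/(\delta\eta^4)$, which is the claim.
\end{proof}

\subsection{Existence and expansion of the equilibrium}

\begin{thm}\label{exist}
Assume (A), and consider weights with $\mu\to0$. For large $n$ there is exactly one equilibrium. It satisfies $b\in C^1[0,1]$, $\|b'-q'\|_\infty\to0$ and
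\[
\|q-b-\A q\|_\infty=o(\delta).
\]
In particular $\|g-\id\|_\infty=O(\delta)$.
\end{thm}

\begin{proof}
Since $\sigma\leq(n-1)(\mu+\alpha_1)$, we have $\delta\to0$. Put $\beta=\sum_{k\geq3}\alpha_k$. Then
\begin{equation}\label{beta}
\mu\geq(2\beta-1)+\alpha_2+(\beta-\alpha_3),
\end{equation}
so $\limsup\beta\leq1/2$.

We work in the commutative Banach algebra of operators $h\mapsto\int h(u\,\cdot)\rho(du)$, where $\rho$ is a finite signed measure on $(0,1]$ and the norm is the total variation of $\rho$. Let $M_y$ correspond to $yu^{y-1}du$, and let $M_\infty=\Id$. Integration by parts gives $M_y(h+Dh/y)=h$. Take $y=(n-1)(1-\beta)/\alpha_1\in[n-1,\infty]$. Then
\begin{equation}\label{N}
M_y(h+\A h)=Nh,\qquad\text{where } N=(1-\beta)\Id+M_y\sum_{k\geq3}\alpha_kJ_k .
\end{equation}

We claim that $N$ is invertible for large $n$, with $\|N^{-1}\|$ bounded. It suffices to prove this along subsequences on which $\beta$ converges. If the limit is less than $1/2$, the Neumann series gives $\|N^{-1}\|\leq1/(1-2\beta)$. If the limit is $1/2$, then \eqref{beta} shows that $\alpha_1,\alpha_3\to1/2$, so $y/n\to1$. In the variable $s=-n\log u$, the product of the algebra is convolution and $M_y$ has density $(y/n)e^{-ys/n}$. As $J_3=M_{n-2}$, it follows that
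\[
\|N-\tfrac12(\Id+M_n^2)\|\to0 .
\]
The identity between Laplace transforms
\[
\Big(1+\frac1{(1+z)^2}\Big)\Big(1-\frac1{1+(1+z)^2}\Big)=1
\]
shows that the inverse of $\Id+M_n^2$ is $\Id$ minus the operator with density $e^{-s}\sin s$. This inverse has norm at most $2$, and the claim follows by perturbation.

Let $G=N^{-1}M_y$, and let $\rho$ be its measure. On $C^1[0,1]$ the operator $G$ commutes with $\A$, so by \eqref{N} it is the inverse of $\Id+\A$. Thus $b=Gq$ solves \eqref{eq}, and $b(0)=0$. For $h\in C^2[0,1]$, Lemma \ref{second} gives $\|h-Gh\|_\infty=\|G\A h\|_\infty=O(\delta)$. Taking $h=a^j$, we get $\int u^j\rho(du)\to1$ for every $j\geq0$. The norms of $\rho$ are bounded, so by polynomial approximation
\begin{equation}\label{strong}
\int h(u\,\cdot)\rho(du)\to h\quad\text{and}\quad\int h(u\,\cdot)\,u\rho(du)\to h\qquad\text{uniformly, for each }h\in C[0,1].
\end{equation}
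The second limit with $h=q'$ says that $b'\to q'$ uniformly. Hence $b'>0$ for large $n$, and $b$ defines an equilibrium by Lemma \ref{equation}.

Any equilibrium $\tilde b$ is monotone and bounded on each $(0,a]$ with $a<1$, and is $C^1$ on $(0,1)$ if $\alpha_1>0$. So \eqref{N} applies to it and gives $N\tilde b=M_yq$ almost everywhere. Applying $N^{-1}$, we get $\tilde b=b$ almost everywhere.

Finally, $q-b=G\A q$. The set $\mathcal K=\{Dq\}\cup\{R_uq:0\leq u\leq1\}$ is compact in $C[0,1]$, so the first limit in \eqref{strong} is uniform over $h\in\mathcal K$. By Lemma \ref{second}, $\|\A q\|_\infty=O(\delta)$ and
\[
\|q-b-\A q\|_\infty\leq\delta\sup_{h\in\mathcal K}\|Gh-h\|_\infty=o(\delta).\qedhere
\]
\end{proof}

\subsection{Examples}

\begin{exple}[Power laws]\label{power}
Let $q(a)=a^\gamma$ and $\alpha_1+\alpha_3=1$. Then
\[
\A q=\gamma\Big(\frac{\alpha_1}{n-1}-\frac{\alpha_3}{n-2+\gamma}\Big)q .
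\]
By Lemma \ref{equation}, truthful bidding is an equilibrium when $\alpha_1/\alpha_3=(n-1)/(n-2+\gamma)$. So the exception in Theorem \ref{lower} is necessary, and \cite[Theorem 4.2]{MS} needs the same exception.
\end{exple}

\begin{exple}[Mean of the first and third bids]
Let $\alpha_1=\alpha_3=1/2$, so that $\mu=0$ and $\sigma=1$. For every $F$ satisfying (A), Theorem \ref{exist} and Lemma \ref{second} give, uniformly in $v$,
\[
g(v)=v+\frac{F(v)^2f'(v)}{2f(v)^3}\,\frac1{n^2}+o(n^{-2}).
\]
Thus the order $n^{-2}$ is reached with $\alpha_2=0$ by a rule that does not depend on $F$.
\end{exple}

\section{Optimal Combination-auctions}

In this section we assume (A), we assume that $F$ is not uniform, and we fix $p\in[1,\infty]$. We minimize the distance from truthful bidding under a bound on $\alpha_2$, and then under a bound on the variance of the price. Both answers involve the constant
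\begin{equation}\label{kappa}
\kappa=\inf\Big\|R_1q+\lambda Dq+\sum_i\omega_iR_{u_i}q\Big\|_{L^p(0,1)},
\end{equation}
where $\lambda\in\mathbb{R}$ and the sum is finite, with $\omega_i\geq0$ and $u_i\in(0,1)$. Since $u\mapsto R_uq$ is continuous, the infimum does not change if the sum is replaced by $\int R_uq\,\nu(du)$, with $\nu$ any finite nonnegative measure on $[0,1]$. Without the sum we get
\begin{equation}\label{kappa0}
\kappa^0=\min_\lambda\|R_1q+\lambda Dq\|_{L^p(0,1)}=\min_\lambda\Big\|\frac Ff\Big(\lambda-\frac{Ff'}{2f^2}\Big)\Big\|_{L^p(dF)}.
\end{equation}
We also use $T_j=\sum_{k>j}\alpha_k$ and $\tau=\sum_{j\geq1}T_j^2$. Exchanging sums gives
\begin{equation}\label{tails}
\sum_{j\geq1}T_j=1+\mu,\qquad2\sum_{j\geq1}(j-1)T_j=\sigma .
\end{equation}

\subsection{Bounded weight on the second bid}

Let $d_n(r)$ be the infimum of $\|g-\id\|_p$ over all weights with $\alpha_2\leq r$ and all their equilibria.

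\begin{thm}\label{best}
Let $F$ be non-uniform and satisfy (A), and let $r\in[0,1)$. Then $\kappa\geq c(F)>0$ and
\[
\lim_{n\to\infty}n^2d_n(r)=(1-r)\kappa .
\]
If only the $\ell_n$ highest bids may enter the price, where $3\leq\ell_n=o(n)$, the limit is $(1-r)\kappa^0$. This last value is reached by
\begin{equation}\label{three}
\alpha_1=\frac{1-r}2\Big(1+\frac\lambda n\Big),\qquad\alpha_2=r,\qquad\alpha_3=\frac{1-r}2\Big(1-\frac\lambda n\Big),
\end{equation}
where $\lambda$ is a minimizer in \eqref{kappa0}.
\end{thm}

We prepare the proof with two lemmas, which will also serve for the variance. Both use the following fact: if $\ell=o(n)$, then
\begin{equation}\label{top}
\max_{k\leq\ell}\|\E R_{U_k}q-R_1q\|_\infty\to0,
\end{equation}
because $\E(1-U_k)=k/(n+1)$.

\begin{lemma}\label{low}
Let $s_n\geq1$, $s_n=o(\ell)$ and $\ell=o(n)$. Consider equilibria with $\|g-\id\|_p=O(s_n/n^2)$. Then $n|\mu|+\sigma=O(s_n)$, $\sum_{k>\ell}(k-1)\alpha_k\to0$, and
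\[
n^2\|g-\id\|_p\geq\kappa\sigma'-o(s_n),\qquad\text{where }\sigma'=\sum_{k\leq\ell}(k-1)(k-2)\alpha_k .
\]
If $\alpha_k=0$ for all $k>\ell$, then $\kappa$ may be replaced by $\kappa^0$.
\end{lemma}

\begin{proof}
The first assertion follows from Theorem \ref{lower}. The sum in the second is at most $\sigma/(\ell-2)$. Since $\mu\to0$, Theorem \ref{exist} applies. With Lemma \ref{second} and \eqref{top} it gives, uniformly on $[0,1]$,
\[
n(n-1)(q-b)=\sigma'R_1q-n\mu Dq+\int R_uq\,\nu(du)+o(s_n),
\]
where $\nu\geq0$ collects the ranks $k>\ell$. Now use \eqref{kappa}, or \eqref{kappa0} if $\nu=0$.
\end{proof}

\begin{lemma}\label{up}
Let $\alpha^*$ be weights carried by the ranks $k\leq\ell=o(n)$, with associated numbers $\mu^*,\sigma^*,\tau^*$. Suppose that $\mu^*=0$ and $\liminf\alpha_1^*>0$, and let $\kappa'>\kappa$. For large $n$ there are weights $\alpha$ and an equilibrium $g$ such that
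\[
\alpha_2=\alpha_2^*,\qquad\mu\to0,\qquad\sigma=o(n),\qquad\tau\sim\tau^*,\qquad n^2\|g-\id\|_p\leq\kappa'\sigma^* .
\]
\end{lemma}

\begin{proof}
Since $\sum_{k\geq3}(k-2)\alpha_k^*=\alpha_1^*$, we have $0<\sigma^*\leq\ell$. Choose $\lambda,\omega_i,u_i$ for which the norm in \eqref{kappa} is less than $\kappa'$, and put
\[
k_i=\lceil(1-u_i)n\rceil,\qquad\zeta_i=\frac{\omega_i\sigma^*}{(k_i-1)(k_i-2)}=O(\sigma^*/n^2).
\]
Multiply each $\alpha_k^*$ with $k\geq3$ by $1+t$, add $\zeta_i$ at rank $k_i$, and change $\alpha_1^*$ so that the total remains $1$. The new vector $\alpha$ has
\[
\mu=t\sum_{k\geq3}(k-1)\alpha_k^*+\sum_i(k_i-1)\zeta_i .
\]
The coefficient of $t$ is at least $\alpha_1^*$, so some $t=O(\sigma^*/n)=o(1)$ gives $\mu=-\lambda\sigma^*/n$. The weights are then nonnegative for large $n$, and $\sigma=O(\sigma^*)$.

As $U_{k_i}\to u_i$ in probability, Theorem \ref{exist}, Lemma \ref{second} and \eqref{top} give
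\[
\frac{n(n-1)}{\sigma^*}(q-b)\to R_1q+\lambda Dq+\sum_i\omega_iR_{u_i}q\qquad\text{uniformly}.
\]
This proves the bound on the distance. Finally, $|T_j-T_j^*|\leq|t|T_j^*+\sum_i\zeta_i$, so $|\sqrt\tau-\sqrt{\tau^*}|\leq|t|\sqrt{\tau^*}+o(n^{-1/2})$. By \eqref{tails} and the Cauchy--Schwarz inequality $\tau^*\geq1/n$, and hence $\tau\sim\tau^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{best}]
Apply Lemma \ref{up} to $\alpha^*=(\frac{1-r}2,r,\frac{1-r}2,0,\dots,0)$, for which $\sigma^*=1-r$. This gives $\limsup n^2d_n(r)\leq(1-r)\kappa$. Comparison with Theorem \ref{lower} shows that $\kappa\geq c(F)$. For the weights \eqref{three}, Theorem \ref{exist} and Lemma \ref{second} give $n^2(q-b)\to(1-r)(R_1q+\lambda Dq)$ uniformly.

For the lower bounds, take admissible equilibria whose distance is within $n^{-3}$ of the infimum. Lemma \ref{low} applies with $s_n=1$ and $\ell=\lceil\sqrt n\rceil$, or with $\ell=\max(\ell_n,\lceil\sqrt n\rceil)$ in the restricted problem. It remains to note that
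\[
\sigma'=\sum_{k\leq\ell}(k-2)^2\alpha_k+\sum_{k\leq\ell}(k-2)\alpha_k\geq1-\alpha_2+\mu-\sum_{k>\ell}(k-1)\alpha_k\geq1-r-o(1).\qedhere
\]
\end{proof}

\subsection{Bounded variance of the price}

The equilibrium price is $P=\sum_k\alpha_kb(U_k)$. Write $P^{I}$ and $P^{II}$ for the prices in the first and second price auctions. By \eqref{ret}, $\E[P\mid U_1]$ is the same in all equilibria, so it equals $P^I$. Therefore
\[
\Var P=\Var P^I+W(P)^2,\qquad\text{where }W(X)=\big(\E\Var(X\mid U_1)\big)^{1/2}
\]
is a seminorm. The \emph{relative excess variance}
\[
\vartheta=\frac{\Var P-\Var P^I}{\Var P^{II}-\Var P^I}=\frac{W(P)^2}{W(P^{II})^2}
\]
is $0$ for the first price auction and $1$ for the second price auction. Let $e_n(\theta)$ be the infimum of $\|g-\id\|_p$ over all weights and equilibria with $\vartheta\leq\theta$.

The numbers $t_m=\frac{4m+2}{3m(m+1)}$ decrease from $t_1=1$ to $0$. Define $\Phi$ on $(0,1)$ by
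\[
\Phi(\theta)=m-1-\sqrt{\frac{(m^2-1)(m\theta-1)}3}\qquad\text{for }t_m\leq\theta<t_{m-1},\quad m\geq2 .
\]
This function is continuous and decreasing, with $\Phi(t_m)=2(m-1)/3$. Hence $\theta\Phi(\theta)$ extends to a positive continuous function on $[0,1)$, with value $8/9$ at $0$.

\begin{thm}\label{frontier}
Let $F$ be non-uniform and satisfy (A), and let $0\leq\theta_n\leq\bar\theta<1$.
\begin{enumerate}
\item If $n\theta_n\to\infty$, then $e_n(\theta_n)\sim\kappa\,\Phi(\theta_n)/n^2$.
\item If $n\theta_n$ is bounded, then $0<\liminf ne_n(\theta_n)\leq\limsup ne_n(\theta_n)<\infty$.
\end{enumerate}
\end{thm}

We first express the variance in terms of the weights, and then solve the resulting optimization problem.

\begin{lemma}\label{variance}
If $\mu\to0$ and $\sigma=o(n)$, then $n\tau\to\infty$ and the equilibrium satisfies $\vartheta\sim\tau$.
\end{lemma}

\begin{proof}
Take integers $\ell=o(n)$ with $1+\sigma=o(\ell)$. By \eqref{tails}, $\sum_{j=1}^{\ell}T_j\to1$. So $\tau\geq(1-o(1))/\ell$, and $n\tau\to\infty$.

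Write $P_h=\sum_k\alpha_kh(U_k)$. Given $U_1$, the variables $U_2,\dots,U_n$ are the order statistics of $n-1$ independent uniform variables on $[0,U_1]$. Thus $P_{\id}=U_1(1-\sum_jT_jS_j)$, where $(S_1,\dots,S_n)$ is uniform on the simplex and independent of $U_1$. The covariance of $S_i$ and $S_j$ is $(n\mathbf 1_{i=j}-1)/(n^2(n+1))$, so
\begin{equation}\label{Wid}
W(P_{\id})^2=\frac{\E U_1^2}{n(n+1)}\Big(\tau-\frac{(1+\mu)^2}n\Big)\sim\frac\tau{n^2}.
\end{equation}

Two bounded, coordinatewise nondecreasing functions of independent variables have nonnegative covariance (Harris's inequality, see \cite{EPW}). If $h$ is $L$-Lipschitz, this applies conditionally on $U_1$ to $LP_{\id}+P_h$ and $LP_{\id}-P_h$, and gives
\begin{equation}\label{harris}
W(P_h)\leq L\,W(P_{\id}).
\end{equation}

Fix $\epsilon\in(0,1/2)$. Write $b=q'(1)\,\id+h_1+h_2$, where $h_1$ is constant on $[0,1-2\epsilon]$ and $h_2$ vanishes on $[1-2\epsilon,1]$. By Theorem \ref{exist}, the Lipschitz constant of $h_1$ is at most $2\epsilon\|q''\|_\infty+o(1)$, and that of $h_2$ is bounded.

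For $k\leq\epsilon n$, Hoeffding's bound for the binomial law gives $\mathbb{P}(U_k<1-2\epsilon)\leq e^{-2\epsilon^2n}$, so $\Var h_2(U_k)$ is exponentially small. For every $k$, $\Var h_2(U_k)=O(\Var U_k)=O(1/n)$. The ranks $k>\epsilon n$ have total weight $O(\sigma/n^2)=o(1/n)$. Hence
\[
W(P_{h_2})\leq\sum_k\alpha_k\sqrt{\Var h_2(U_k)}=o(n^{-3/2})=o(W(P_{\id})).
\]
Applying \eqref{harris} to $h_1$ and letting $\epsilon\to0$, we get $W(P)\sim q'(1)\sqrt\tau/n$ from \eqref{Wid}. This covers the second price auction, for which $\tau=1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{program}
Let $0<\theta<1$. Among finitely supported nonnegative sequences $(T_j)_{j\geq1}$ with $\sum T_j=1$ and $\sum T_j^2\leq\theta$, the minimum of $2\sum(j-1)T_j$ is $\Phi(\theta)$. It is attained by a nonincreasing sequence $T^*$ with $O(1/\theta)$ nonzero terms and $\sum (T_j^*)^2=\theta$.
\end{lemma}

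\begin{proof}
Let $t_m\leq\theta<t_{m-1}$, so that $m=O(1/\theta)$. Put
\[
\xi=\sqrt{\frac{12(\theta-1/m)}{m(m^2-1)}},\qquad\Lambda_j=\frac1m+\xi\Big(\frac{m+1}2-j\Big),\qquad T_j^*=\max(\Lambda_j,0).
\]
The condition on $\theta$ means $\frac2{m(m+1)}\leq\xi<\frac2{m(m-1)}$, that is, $\Lambda_m>0\geq\Lambda_{m+1}$. From $\sum_{j=1}^m(\frac{m+1}2-j)^2=m(m^2-1)/12$ we get $\sum T_j^*=1$, $\sum(T_j^*)^2=\theta$ and $2\sum(j-1)T_j^*=\Phi(\theta)$. For any admissible $T$, the Cauchy--Schwarz inequality gives
\[
\sum\Lambda_jT_j\leq\sum T_j^*T_j\leq\theta=\sum\Lambda_jT_j^* .
\]
Since $\Lambda_j$ is affine in $j$ with negative slope and both sequences sum to $1$, we conclude that $\sum(j-1)T_j\geq\sum(j-1)T_j^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{frontier}]
Suppose that $n\theta_n\to\infty$. Fix $\epsilon\in(0,1)$ and $\kappa'>\kappa$, and take $T^*$ from Lemma \ref{program} with $\theta=(1-\epsilon)\theta_n$. The weights $\alpha_1^*=1-T_1^*$ and $\alpha_k^*=T^*_{k-1}-T_k^*$, $k\geq2$, are carried by the first $O(1/\theta_n)=o(n)$ ranks. They satisfy $\alpha_1^*\geq1-\bar\theta^{1/2}$, $\mu^*=0$, $\sigma^*=\Phi(\theta)$ and $\tau^*=\theta$. Lemmas \ref{up} and \ref{variance} provide equilibria with $\vartheta\sim(1-\epsilon)\theta_n$, so for large $n$
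\[
n^2e_n(\theta_n)\leq\kappa'\,\Phi((1-\epsilon)\theta_n).
\]
As $\theta\Phi(\theta)$ is positive and uniformly continuous on $[0,\bar\theta]$, letting $\epsilon\to0$ and $\kappa'\to\kappa$ proves the upper bound.

Next take admissible equilibria whose distance is within $n^{-3}$ of $e_n(\theta_n)$. By the upper bound, Lemma \ref{low} applies with $s_n=1/\theta_n$ and $\ell=\lceil\sqrt{ns_n}\rceil$. In particular $\mu\to0$ and $\sigma=o(n)$, so $\tau\leq(1+o(1))\theta_n$ by Lemma \ref{variance}. The numbers $T_j'=\sum_{j<k\leq\ell}\alpha_k$ satisfy
\[
0\leq T_j'\leq T_j,\qquad t:=\sum_{j\geq1} T_j'=1+\mu-\sum_{k>\ell}(k-1)\alpha_k\to1,\qquad2\sum_{j\geq1}(j-1)T_j'=\sigma' .
\]
Lemma \ref{program}, applied to $T'/t$, gives $\sigma'\geq t\,\Phi((1+o(1))\theta_n)\sim\Phi(\theta_n)$. Since $s_n=O(\Phi(\theta_n))$, Lemma \ref{low} completes the first assertion.

Suppose now that $n\theta_n$ is bounded. The first price auction has $b=M_{n-1}q$, $\vartheta=0$ and $\|b-q\|_\infty\leq\|q'\|_\infty/n$, which gives the upper bound. If admissible equilibria had distance $o(1/n)$ along a subsequence, Theorem \ref{lower} would give $\mu\to0$ and $\sigma=o(n)$. Then $n\vartheta\to\infty$ by Lemma \ref{variance}, contradicting $\vartheta\leq\theta_n$.
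\end{proof}

\subsection{Study of the constant}

The sum in \eqref{kappa} comes from small weights placed on low bids, such as the median bid. The next theorem shows that these weights are useless for a natural class of distributions, but cannot be ignored in general.

\begin{thm}\label{constant}
Let $p\in[1,\infty]$.
\begin{enumerate}
\item If $F$ satisfies (A) and $F/f$ is convex or concave, then $\kappa=\kappa^0$.
\item For every $L$ there is a non-uniform $F\in C^\infty[0,1]$ satisfying (A) with $\kappa^0\geq L\kappa$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first assertion, the function $\varrho(a)=aq''(a)/q'(a)=(F/f)'(q(a))-1$ is monotone, and $R_1q=\varrho\,Dq/2$. For $0<u<1$,
\[
\frac{R_uq(a)}{Dq(a)}=\frac1{(1-u)^2}\int_u^1\Big(1-\frac{q'(ta)}{q'(a)}\Big)dt,\qquad\frac{q'(ta)}{q'(a)}=\exp\Big(-\int_t^1\varrho(sa)\frac{ds}s\Big).
\]
So every function in \eqref{kappa} has the form $\psi\,Dq$, where $\psi-\varrho/2$ is continuous on $[0,1]$ and monotone in the same direction as $\varrho$. Let $a_0$ minimize $|\psi|$. Either $\psi(a_0)=0$ or $\psi$ has constant sign, and in both cases
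\[
|\psi(a)|\geq|\psi(a)-\psi(a_0)|\geq|\varrho(a)-\varrho(a_0)|/2 .
\]
Hence $|\psi\,Dq|\geq|R_1q-\frac12\varrho(a_0)Dq|$ pointwise, and $\kappa\geq\kappa^0$. The reverse inequality is clear.

For the second assertion, note that for complex $z$ we have $R_ua^z=\varphi_u(z)a^z$ on $(0,1]$, where
\[
\varphi_u(z)=\frac{u^z-1+(1-u)z}{(1-u)^2}\quad(0<u<1),\qquad\varphi_1(z)=\frac{z(z-1)}2 .
\]
Given $\epsilon>0$, we first find $u\in(0,1)$, $\omega>0$ and $z$ with real part $-1/p$ such that
\begin{equation}\label{cancel}
|\varphi_1(z)+\omega\varphi_u(z)|<\epsilon|\varphi_1(z)| .
\end{equation}
If $p<\infty$, take $z=-1/p+i$, and let $u\to0$ through the values for which $\omega=-\varphi_1(z)/u^z$ is real and positive. Since $\varphi_u(z)/u^z\to1$, \eqref{cancel} eventually holds. If $p=\infty$, take $z=2\pi i/\log u$ and $\omega=(1-u)/2$. Then $\varphi_1(z)+\omega\varphi_u(z)=z^2/2$, and \eqref{cancel} holds for small $u$.

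Let $\chi\neq0$ be smooth with compact support in $(-2,-1)$, and put $w_K(a)=a^z\chi(K^{-1}\log a)$ for $K\geq1$. The substitution $s=\log a$ gives $\|w_K\|_p=K^{1/p}\|\chi\|_p$. Each application of $D$ to the factor $\chi(K^{-1}\log a)$ produces a factor $1/K$, and the dilation by $u$ shifts the argument of $\chi$ by $(\log u)/K$. Therefore, as $K\to\infty$,
\[
\|R_1w_K-\varphi_1(z)w_K\|_p+\|R_uw_K-\varphi_u(z)w_K\|_p=O(1/K)\,\|w_K\|_p .
\]
For large $K$, \eqref{cancel} gives $\|R_1w_K+\omega R_uw_K\|_p<\epsilon\|R_1w_K\|_p$. So the real part or the imaginary part of $w_K$ is a smooth function $w$, compactly supported in $(0,1/2)$, with
\[
\|R_1w+\omega R_uw\|_p<2\epsilon\|R_1w\|_p .
\]

Take $q(a)=a+\zeta w(a)$, with $\zeta>0$ so small that $q'>0$ and $\|Dq\|_{L^p(0,1/2)}\leq\|Dq\|_{L^p(1/2,1)}$. Then $F=q^{-1}$ is smooth, is not uniform, and satisfies (A). The operators $R_1$ and $R_u$ vanish on linear functions, so $\kappa\leq2\epsilon\|R_1q\|_p$. Let $\lambda$ attain $\kappa^0$. Since $R_1q=0$ on $(1/2,1)$, we have $|\lambda|\,\|Dq\|_{L^p(1/2,1)}\leq\kappa^0$, and hence
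\[
\|R_1q\|_p\leq\kappa^0+|\lambda|\,\|Dq\|_{L^p(0,1/2)}\leq2\kappa^0 .
\]
Thus $\kappa\leq4\epsilon\kappa^0$, with $\epsilon$ arbitrary.
\end{proof}

\subsection{Examples}

\begin{exple}[An explicit optimum]
The first part of Theorem \ref{constant} covers the truncated exponential distributions and the positive affine densities. It also covers $q(a)=(a+a^2)/2$, for which $\varrho(a)=2a/(1+2a)$. In this last case, for $p=2$,
\[
\|R_1q+\lambda Dq\|_2^2=\frac1{20}+\frac{13}{40}\lambda+\frac8{15}\lambda^2,
\]
with minimum $1/2048$ at $\lambda=-39/128$. Hence $d_n(0)\sim1/(32\sqrt2\,n^2)$. The weights $\alpha_1=\frac12-\frac{39}{256n}$ and $\alpha_3=\frac12+\frac{39}{256n}$ are asymptotically optimal among all combinations with $\alpha_2=0$.
\end{exple}

\begin{exple}[Small variance and small distance together]
Let the winner pay $\frac{m-1}{m+1}$ times her own bid plus $\frac2{m+1}$ times the mean of the next $m$ bids. Then $\mu=0$, $\sigma=2(m-1)/3$ and $\tau=t_m$. With $m=\lfloor\sqrt n\rfloor$, Theorem \ref{exist} and Lemma \ref{variance} give $\|g-\id\|_\infty=O(n^{-3/2})$ and $\vartheta\sim4/(3\sqrt n)$. This rule does not depend on $F$, and it removes almost all the excess variance of the second price auction. By Theorem \ref{frontier}, its distance has the best possible order for that variance.
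\end{exple}

\section{Conclusion}

Outside the power laws, the symmetric strictly increasing equilibria of Combination-auctions with $\alpha_2\leq r<1$ stay at distance at least of order $n^{-2}$ from truthful bidding. Under (A) we have found the best asymptotic constant, and the least distance that a given reduction of variance requires. The following questions remain open.
\begin{enumerate}
\item Our optimal weights are asymptotic. What are the minimizers for a fixed $n$, when they exist?
\item Does $ne_n(x/n)$ converge for fixed $x>0$, and to what limit?
\item Does Theorem \ref{lower} extend to asymmetric or mixed equilibria?
\end{enumerate}

\end{document}
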